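\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\CC{\mathbb{C}}
\newcommand\PP{\mathbb{P}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\Qbar{\overline{\mathbb{Q}}}
\newcommand\cO{\mathcal{O}}
\newcommand\cX{\mathcal{X}}
\newcommand\cV{\mathcal{V}}
\newcommand\cR{\mathcal{R}}
\newcommand\cL{\mathcal{L}}
\newcommand\cA{\mathcal{A}}
\newcommand\eps{\varepsilon}
\newcommand\alr{\alpha_{\rm lr}}
\newcommand\adc{\alpha_{\rm dc}}

\title{The algebraic degree of product solutions in random quantum satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Random $k$-QSAT with rank-one projectors has product states of zero energy up to the dimer covering threshold $\adc(k)$. Below the smaller threshold $\alr(k)$, leaf removal computes one of them from the amplitudes of the constraints by arithmetic operations alone. We ask how large a field extension is needed to write down the simplest product solution beyond this point. For $k\geq3$ and $\alr(k)<\alpha<\adc(k)$ we prove that, with high probability, the $N$ qubit coordinates of \emph{every} product solution together generate an extension of degree at least $\exp(cN^{1/4})$ of the field of the amplitudes. The leaf removal threshold is therefore a phase transition of the solutions themselves. For a fixed factor graph with a dimer covering and generic projectors, we show that a solution of degree one exists exactly when the $2$-core is empty. The proof combines a parity obstruction coming from the $SL_2$ symmetry of each qubit with bounds on the genus of curves in the variety of solutions.
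\end{abstract}

\maketitle

\section{Introduction}

An instance of Bravyi's $k$-QSAT problem \cite{Bravyi} is a Hamiltonian $H=\sum_m\Pi_m$ on $N$ qubits with $M$ terms, called constraints. Here $\Pi_m$ projects onto a single vector $\phi^m\in(\CC^2)^{\otimes k}$ of $k$ qubits, and we write $m\subset[N]$ also for the set of these qubits. The factor graph $G$ joins each constraint to its $k$ qubits, or variables. Throughout, the amplitudes of the $\phi^m$ are independent standard complex Gaussians, so that the projectors are uniformly distributed. In the random ensemble $G^k_{N,M}$ the sets $m$ are independent uniform $k$-subsets of $[N]$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $N\to\infty$ with $M/N\to\alpha$.

A product state is described by a point $z\in(\PP^1)^N$, qubit $i$ being proportional to $|0\rangle+z_i|1\rangle$. It has zero energy, and is then called a \emph{solution}, if
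\begin{equation}\label{eq:system}
f_m(z):=\sum_{a\in\{0,1\}^m}\overline{\phi^m_a}\,\prod_{i\in m}z_i^{a_i}=0\qquad\text{for all }m,
\end{equation}
where $f_m$ is homogenized if some $z_i=\infty$.

Two densities govern this system \cite{LMSS,LLMSS,LMRV}. Almost surely, solutions exist if and only if $G$ has a \emph{dimer covering}, that is, a matching of all constraints to distinct neighboring variables. This holds w.h.p.\ below a density $\adc(k)$ and fails w.h.p.\ above it. The second density comes from \emph{leaf removal}, which repeatedly deletes a variable of degree at most one together with its constraint. What remains is the \emph{core}. The core is w.h.p.\ empty below
\[
\alr(k)=\min_{x>0}\frac{x}{k(1-e^{-x})^{k-1}}
\]
and non-empty above it \cite{Molloy}. For example $\alr(3)\approx0.818$ and $\adc(3)\approx0.918$.

If the core is empty, a solution is found by solving one linear equation at a time. For the window between the two densities, Lee, Macris, Ravelomanana and Vantalon \cite{LMRV} reduce \eqref{eq:system} to a square system, bring in Buchberger's algorithm, and leave the true complexity open. Their construction suggests a question that does not depend on any algorithm: \emph{are the solutions in this window really more complicated as numbers, or has a simple one been overlooked?}

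To make this precise, let $K\subset\CC$ be the field generated over the algebraic numbers $\Qbar$ by the real and imaginary parts of all amplitudes. It contains the matrix entries of $H$. The \emph{degree} of a solution is $[K(z_1,\dots,z_N):K]$, where infinite coordinates are omitted. Let $D(H)$ be the least degree of a solution.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $k\geq3$ and let $H$ be a random instance on $G^k_{N,M}$, with $M/N\to\alpha$.
\begin{enumerate}[(i)]
\item If $\alpha<\alr(k)$, then w.h.p.\ $D(H)=1$.
\item If $\alr(k)<\alpha<\adc(k)$, there is $c=c(k,\alpha)>0$ such that w.h.p.
\[
\exp\bigl(cN^{1/4}\bigr)\leq D(H)\leq k^M .
\]
\end{enumerate}
\end{theorem}

The new statement is the lower bound. We derive it from a result about individual graphs. To \emph{delete} a variable will mean to remove it with all its constraints. Let $\tau(G)$ be the least number of variables whose deletion leaves a graph with empty core. The \emph{length} of a cycle of $G$ is the number of variables on it.

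\begin{theorem}\label{thm:graph}
Let $k\geq2$ and let $G$ be a factor graph with a dimer covering. Almost surely over the amplitudes:
\begin{enumerate}[(a)]
\item $D(H)=1$ if and only if the core of $G$ is empty.
\item If $\tau(G)\geq\eps N$ for some $\eps>0$ and all cycles of $G$ have length at least $5/\eps$, then
\[
\log_2D(H)\geq\tfrac15\bigl(\eps^2N/k\bigr)^{1/4}-1 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In the window, w.h.p.\ any exact description of a solution in the form $z_i=r_i(\xi)$, with $r_i\in K(t)$ and $\xi$ a root of a non-zero $p\in K[t]$, has $\deg p\geq\exp(cN^{1/4})$. Likewise, suppose that arbitrary equations over $K$ are added to \eqref{eq:system} so that the solution set in $\CC^N$ becomes finite and non-empty. Then every Gr\"obner basis of the system has at least that many standard monomials. The theorem concerns all $N$ coordinates together. It gives no comparable bound for a single qubit, and it does not rule out fast numerical approximation or short nested radicals.
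\end{remark}

Earlier work covers the two extremes. Aldi, de Beaudrap, Gharibian and Saeedi \cite[Remark 44]{ABGS} observe that the solutions form a rational variety when they can be built by transfer maps. When $M=N$ the solutions are finite in number and are counted by dimer coverings \cite{LLMSS,AGR}, whose entropy on the critical core is estimated in \cite{MHSML}. In the worst case, Aldi, Gharibian and Rudolph \cite{AGR} encode sparse univariate polynomials of exponential degree into specially built instances. We know of no earlier lower bound on $D(H)$ in the window.

The difficulty is that the system is underdetermined. Even on the core there are linearly many free parameters, and they may be chosen as arbitrary functions of the amplitudes. For instance, a constraint $A+Bz_i=0$ stops involving $z_i$ once $A=B=0$ is imposed, and leaf removal may then restart. Counting the solutions of one square subsystem does not exclude such choices. In algebraic geometry the closest results are bounds on the degree and gonality of curves on complete intersections. The method of \cite{BDELU} gives bounds that are additive in the degrees of the equations. The multiplicative bounds of Chen, Church and Zhao \cite{CCZ} require these degrees to be at least the dimension. Here the equations have degree $k$ and the dimension is of order $N$.

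Section \ref{sec:strategy} splits the proof into two steps. The first uses the symmetry of the problem (Section \ref{sec:sym}) and the second the genus of curves (Section \ref{sec:genus}). Section \ref{sec:one} treats square subsystems and proves Theorem \ref{thm:graph}(a). Two standard tools are proved in the appendices in the form that we need.

\section{Strategy of proof and intermediate results}\label{sec:strategy}

We first replace $D(H)$ by a quantity that depends only on $G$. We then show that one solution of small degree would produce a family of such solutions that fills up the solution variety of almost the whole graph. Finally we show that a robust core admits no such family.

\subsection{Reduction to the factor graph}

Let $P=(\PP^1)^N$, let $B$ be the complex vector space of all tuples $f=(f_m)$ of multilinear forms on $G$, and let
\[
\cX=\{(f,z)\in B\times P:\ f_m(z)=0\text{ for all }m\}.
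\]
Each $z$ imposes $M$ independent linear conditions on $f$. Thus $\cX$ is a vector bundle over $P$, and is smooth and irreducible.

Assume from now on that $G$ has a dimer covering. Then $\cX\to B$ is onto \cite{LLMSS}, and its generic fiber is a smooth projective variety of dimension $N-M$ over the function field $\CC(B)$. Let $\delta(G)$ be the least degree of a closed point of this fiber.

For $U\subset[N]$, let $G[U]$ be the graph obtained by deleting all variables outside $U$. It again has a dimer covering. We write $B_U$, $\cX_U$, $f_U$, $z_U$ for the corresponding objects.

\begin{lemma}\label{lem:spec}
The least degree of a closed point of a projective variety does not increase when the ground field is extended. It is unchanged by a finitely generated purely transcendental extension.
\end{lemma}

\begin{proof}
The first claim is clear. For the second, let $E$ be the ground field and take a point over an extension $L$ of $E(t)$ of degree $D$. Extend the valuation $t=0$ to $L$. The residue field has degree at most $D$ over $E$, and the point specializes to it by projectivity.
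\end{proof}

\begin{lemma}\label{lem:basic}
We have $\delta(G[U])\leq\delta(G)$ for all $U$. Almost surely $\delta(G)\leq D(H)$. If the core is empty, then $D(H)=1$.
\end{lemma}

\begin{proof}
A solution of $G$ restricts to one of $G[U]$, and $\CC(B)$ is purely transcendental over $\CC(B_U)$. So Lemma \ref{lem:spec} gives the first claim. Almost surely the amplitudes and their conjugates are algebraically independent over $\Qbar$. Then $K$ is purely transcendental over $\Qbar(\overline\phi)\cong\Qbar(B)\subset\CC(B)$, and Lemma \ref{lem:spec} gives the second claim. If the core is empty, restore the variables in the reverse order of leaf removal. Each one has to satisfy at most one linear equation over $K$, and this has a root in $\PP^1(K)$.
\end{proof}

\subsection{First step: from one solution to a generic solution}

\begin{definition}
Let $L$ be a field containing $\CC(B_U)$. A solution $w\in L^U$ of the constraints of $G[U]$ is \emph{generic} if every polynomial over $\CC$ that vanishes at $(f_U,w)$ vanishes on all of $\cX_U$.
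\end{definition}

\begin{proposition}\label{prop:sym}
Let $D=\delta(G)$ and let $2^e$ be the largest power of $2$ dividing $D$. There are a finitely generated purely transcendental extension $F$ of $\CC(B)$, an extension $L/F$ of degree $D$, a solution $z\in L^N$, and a set $I\subset[N]$ with
\[
2^{|I|}\leq\sum_{j\leq e}\binom Nj ,
\]
such that $z_U$ is a generic solution of $G[U]$ for every $U\subset[N]\setminus I$.
\end{proposition}

\subsection{Second step: generic solutions on a robust core}

\begin{proposition}\label{prop:genus}
Suppose that $\tau(G)\geq\eps N>0$ and that all cycles of $G$ have length at least $5/\eps$. Let $F,L,z,I$ be as in Proposition \ref{prop:sym}, and let $r$ be an integer with $[L:F]<2^r$. If $|I|\leq\eps N/4$, then $r^4>\eps^2N/(625k)$.
\end{proposition}

Random graphs above $\alr$ are robust in this sense, as we check in Appendix \ref{app:core}.

\begin{lemma}\label{lem:robust}
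For $k\geq3$ and $\alpha>\alr(k)$ there is $\eps>0$ such that w.h.p.\ $\tau(G^k_{N,M})\geq2\eps N$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:graph}(b)]
Let $r=\lfloor\log_2\delta(G)\rfloor+1$ and suppose that $r^4\leq\eps^2N/(625k)$. Then $r\leq r^2\leq\eps\sqrt N/25$. The set $I$ of Proposition \ref{prop:sym} therefore satisfies
\[
|I|\leq e\log_2(N+1)\leq 2r\sqrt N\leq\eps N/4 ,
\]
and Proposition \ref{prop:genus} gives a contradiction. Hence
\begin{equation}\label{eq:delta}
\log_2\delta(G)\geq\tfrac15(\eps^2N/k)^{1/4}-1,
\end{equation}
and we conclude by Lemma \ref{lem:basic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Lemma \ref{lem:basic}. In (ii), the graph $G$ has a dimer covering w.h.p., and the upper bound is in Proposition \ref{prop:square} below. Take $\eps$ from Lemma \ref{lem:robust}. The expected number of cycles of length less than $5/\eps$ is bounded. Delete one variable from each of them. W.h.p.\ this leaves a graph $G'$ on $N'=N-o(N)$ variables with $\tau(G')\geq\eps N'$. Now $D(H)\geq\delta(G)\geq\delta(G')$, and \eqref{eq:delta} applies to $G'$.
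\end{proof}

\section{Symmetry argument}\label{sec:sym}

We prove Proposition \ref{prop:sym}. Given a rule that produces a solution, one can change the basis of every qubit, apply the rule, and change back. We show that the solutions obtained in this way fill up a subvariety of small codimension. The reason is that half-integer spin representations have even dimension.

This use of the center of a group comes from Merkurjev \cite{Merkurjev} and from Karpenko and Merkurjev \cite{KM}. Lemma \ref{lem:div} is a form of their index formula. For odd $D$, Lemma \ref{lem:codim} parallels their incompressibility theorem for products of Severi--Brauer varieties. We need a quantitative version that also holds for even $D$.

The group $\mathsf G=SL_2(\CC)^N$ acts on $P$, and on $B$ by $(gf)(z)=f(g^{-1}z)$. It preserves $\cX$. By Lemma \ref{lem:spec}, a closed point of degree $D$ exists already over the field generated by the ratios of coefficients within each $f_m$. Its closure gives an irreducible subvariety $Z\subset\cX$ that is generically finite of degree $D$ over $B$ and is invariant under rescaling each $f_m$.

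Let $Q=\PP(\mathrm{Mat}_{2\times2})^N=(\PP^3)^N$, with $\mathsf G$ acting by left multiplication, and set
\[
\Gamma=\overline{\{(gf,[g],gz):\ g\in\mathsf G,\ (f,z)\in Z\}}\subset B\times Q\times P .
\]
This variety is irreducible and $\mathsf G$-invariant. The center $\{\pm1\}^N$ of $\mathsf G$ only changes the signs of the $f_m$, so it preserves $Z$. Hence the fiber of $\Gamma$ over a general $(f,[g])$ is $\{z:(g^{-1}f,g^{-1}z)\in Z\}$, and $\Gamma\to B\times Q$ has degree $D$.

Let $\cV\subset\cX$ be the image of $\Gamma$ in $B\times P$, and let $\kappa$ be its codimension in $\cX$. Write $\Gamma_\eta$ and $\cV_\eta$ for the fibers over the generic point of $B$. For $u,v\in\ZZ^N$ consider the Euler characteristic
\[
\chi(u,v)=\chi\bigl(\Gamma_\eta,\ \cO_Q(u)\boxtimes\cO_P(v)\bigr).
\]
Let $\Lambda\subset\mathbb F_2^N$ be the span of the indicator vectors of the constraints, so that $|\Lambda|\leq2^M$.

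\begin{lemma}\label{lem:div}
If $u+v \bmod 2$ has Hamming distance $s$ from $\Lambda$, then $2^s$ divides $\chi(u,v)$.
\end{lemma}

\begin{proof}
Since $\Gamma\to B$ is projective, $\mathcal M^q=H^q(\Gamma,\cO(u)\boxtimes\cO(v))$ is a finitely generated $\CC[B]$-module. It carries a compatible algebraic action of $\mathsf G$. Its rank can be read off from a minimal free resolution at the origin of $B$. Therefore
\[
\chi(u,v)=\sum_q(-1)^q\operatorname{rank}\mathcal M^q=\sum_{q,l}(-1)^{q+l}\dim\operatorname{Tor}_l^{\CC[B]}(\mathcal M^q,\CC).
\]
Each Tor group is a subquotient of the Koszul term $\mathcal M^q\otimes\bigwedge^lB^*$ and is a finite-dimensional representation of $\mathsf G$.

Identify the center of $\mathsf G$ with $\mathbb F_2^N$. An element $\sigma\in\Lambda^\perp$ acts trivially on $B\times Q\times P$. It acts by $(-1)^{\sigma\cdot(u+v)}$ on the line bundle, and hence on the Tor groups. On an irreducible representation $\bigotimes_i\operatorname{Sym}^{a_i}\CC^2$ it acts by $(-1)^{\sigma\cdot a}$. So each irreducible summand has $a\equiv u+v$ modulo $2$ and modulo $\Lambda$. At least $s$ of its $a_i$ are then odd, and its dimension $\prod_i(a_i+1)$ is divisible by $2^s$.
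\end{proof}

\begin{lemma}\label{lem:codim}
We have $2^\kappa\leq\sum_{j\leq e}\binom Nj$.
\end{lemma}

\begin{proof}
The Grothendieck group of a product of projective spaces is generated by line bundles. On $Q$ we have $\chi(\cO(a+u))=\prod_i\binom{a_i+u_i+3}{3}$, and taking the third difference in every $u_i$ gives $1$. The derived pushforward of $\cO_{\Gamma_\eta}$ to $Q$ has rank $D$, so the same differences of $\chi(u,0)$ give $D$. Thus $D$ is an integer combination of values $\chi(u,0)$. Fix $u_0$ such that $2^{e+1}$ does not divide $\chi(u_0,0)$.

Now push $\cO(u_0)$ forward from $\Gamma_\eta$ to $P$, where $\chi(\cO(a+v))=\prod_i(a_i+v_i+1)$. This shows that $v\mapsto\chi(u_0,v)$ is a multilinear polynomial with integer coefficients. The direct images are supported on $\cV_\eta$. By Snapper's theorem \cite[Ch.~I, \S1]{Kleiman}, the total degree of the polynomial is at most the dimension of the support, and so at most $N-M-\kappa$.

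Divide this polynomial by the largest power of $2$ that divides all its coefficients. This power is at most $2^e$, by the choice of $u_0$. Reducing modulo $2$ gives a non-zero multilinear polynomial over $\mathbb F_2$. Such a polynomial of degree at most $d$ is non-zero at $2^{N-d}$ or more points, by the minimum distance of Reed--Muller codes. So there are at least $2^{M+\kappa}$ points $v\in\{0,1\}^N$ at which $2^{e+1}$ does not divide $\chi(u_0,v)$. By Lemma \ref{lem:div}, all of them lie within distance $e$ of the coset $u_0+\Lambda$. Hence $2^{M+\kappa}\leq2^M\sum_{j\leq e}\binom Nj$.
\end{proof}

Next we trade the codimension for the deletion of a few variables. The Grassmannian technique of Riedl and Yang plays a similar role in \cite{CCZ}.

\begin{lemma}\label{lem:onto}
There is $I\subset[N]$ with $|I|=\kappa$ such that the projection $\cV\to\cX_{[N]\setminus I}$ is onto.
\end{lemma}

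\begin{proof}
Since $\cX$ is a vector bundle over $P$, its Chow ring is $\ZZ[h_1,\dots,h_N]/(h_i^2)$, where $h_i$ is the class of $\{z_i=0\}$ \cite[Theorem 3.3]{Fulton}. Write $[\cV]=\sum_{|I|=\kappa}a_I\prod_{i\in I}h_i$. Because $\cV$ dominates $B$, this class restricts to a non-zero effective cycle on a general fiber of $\cX\to B$. That fiber is projective, so the class is non-zero. Choose $I$ with $a_I\neq0$.

Take any point of $\cX_{[N]\setminus I}$. Set $f_m=0$ for all constraints that meet $I$, and let $z_I$ vary freely. This defines a complete subvariety $(\PP^1)^I\subset\cX$ on which $[\cV]$ has degree $a_I\neq0$. So $\cV$ meets it.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sym}]
Take $F=\CC(B\times Q)$ and $L=\CC(\Gamma)$, and let $z$ be given by the coordinates on $P$. No $z_i$ is identically $\infty$, because $\Gamma$ is $\mathsf G$-invariant. Take $I$ from Lemma \ref{lem:onto}. Its size is bounded by Lemma \ref{lem:codim}. For $U\subset[N]\setminus I$ the maps $\Gamma\to\cV\to\cX_{[N]\setminus I}\to\cX_U$ are all onto, so $z_U$ is generic.
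\end{proof}

\section{Genus argument}\label{sec:genus}

We prove Proposition \ref{prop:genus}. On a core, a curve through a generic solution must have large genus compared with the degrees of its coordinates. In a field of small degree, however, all coordinates can be expressed through a few of them, and this produces a curve of small genus. For a vector $b$ and a set $T$ we write $b(T)=\sum_{j\in T}b_j$.

\subsection{Curves through a generic solution}

Inequality \eqref{eq:adj} below is the classical adjunction bound for a covering family of curves.

\begin{lemma}\label{lem:curve}
Suppose that $G[U]$ has fewer constraints than variables, and let $d_j$ be the degree of $j$ in $G[U]$. Let $F'$ be a finitely generated purely transcendental extension of $E=\CC(B_U)$, let $L'/F'$ be finite, and let $w\in L'^{\,U}$ be a generic solution of $G[U]$.

Then there are an algebraically closed field $\Omega\supset E$ inside $\overline{L'}$ and an element $t\in F'$, transcendental over $\Omega$ and with $F'\subset\Omega(t)$, such that the following holds. Let $C$ be the smooth projective curve over $\Omega$ with function field $\Omega L'$, and let $b_j$ be the degree of $w_j:C\to\PP^1$. Then $b\neq0$, and
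\begin{align}
b_i&\leq b(m\setminus\{i\})\quad\text{for every constraint $m$ of $G[U]$ and every $i\in m$},\label{eq:tri}\\
2g(C)-2&\geq\sum_{j\in U}(d_j-2)b_j.\label{eq:adj}
\end{align}
\end{lemma}

\begin{proof}
Write $F'=E(t_1,\dots,t_s)$. The generic fiber $Y$ of $\cX_U\to B_U$ has positive dimension, so some $w_j$ is transcendental over $E$. Then $\partial w_j/\partial t_l\neq0$ for some $l$. Let $t=t_l$, and let $\Omega$ be the algebraic closure of the field generated over $E$ by the other parameters. Then $w_j\notin\Omega$, so $b\neq0$.

Write $f_m=A_0+A_1x_i$, where $A_0,A_1$ are multilinear in the other variables of $m$ and have coefficients in $E$. Genericity gives $A_1(w)\neq0$. So $w_i=-A_0(w)/A_1(w)$ is a ratio of two sections of a line bundle of degree $b(m\setminus\{i\})$. This proves \eqref{eq:tri}.

Spread $C$ out to a smooth family of curves over a smooth $\overline E$-variety, with a morphism to $Y_{\overline E}$. Since $w$ is generic, this morphism dominates a component, so its differential is generically onto. The normal bundle of $C$ in the family is trivial. Hence the quotient of $w^*T_Y$ by the saturation of $T_C$ is generically generated by global sections, and has non-negative degree. It follows that $\deg w^*T_Y\geq2-2g(C)$. Finally $Y$ is a smooth complete intersection in $(\PP^1)^U$, so $\deg w^*T_Y=\sum_j(2-d_j)b_j$. This proves \eqref{eq:adj}.
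\end{proof}

\subsection{Choice of a subgraph}

Assume the hypotheses of Proposition \ref{prop:genus}, and suppose for a contradiction that $r^4\leq\eps^2N/(625k)$. Note that $r\geq1$ and $\eps\leq1$. Put
\[
\ell=\lceil5/\eps\rceil,\qquad\theta=\frac{16r}{\eps N}<1 .
\]

Call $T\subset[N]$ \emph{free} if the $2^{|T|}$ square-free monomials in $z_T$ are linearly independent over $F$. A free set has fewer than $r$ elements. Write $T\to j$ if $T$ is free and $T\cup\{j\}$ is not. In that case there are multilinear polynomials $p,q$ over $F$ with
\begin{equation}\label{eq:rel}
q(z_T)\,z_j=p(z_T),\qquad q(z_T)\neq0 .
\end{equation}
Indeed, a linear dependence gives such a relation with $p,q$ not both zero, and $q(z_T)=0$ would force $p=q=0$ because $T$ is free.

Call $j\in U$ \emph{heavy in $U$} if there is a probability vector $b$ on $U$ such that $b(T)>\theta$ for every $T\subset U$ with $T\to j$. The \emph{link graph} of $U$ has the constraints of $G[U]$ as vertices. It has one edge for each variable of degree two in $G[U]$, joining the two constraints of that variable.

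\begin{lemma}\label{lem:prune}
There is a non-empty $U\subset[N]\setminus I$ such that:
\begin{enumerate}[(a)]
\item all variables have degree at least two in $G[U]$;
\item every component of the link graph of $U$ is a tree with fewer than $\ell$ edges;
\item $G[U]$ has fewer constraints than variables;
\item no variable is heavy in $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from $U=[N]\setminus I$. While $U$ is non-empty and one of the following rules applies, use the first that does.
\begin{enumerate}
\item[(R0)] Delete a variable of degree at most one.
\item[(R1)] If a component of the link graph has at least $\ell$ edges, delete one of the corresponding variables.
\item[(R2)] If $G[U]$ has as many constraints as variables, delete any variable.
\item[(R3)] Delete a heavy variable.
\end{enumerate}
We count the uses of the last three rules.

After a use of (R1), rule (R0) deletes all other edges of that component. So (R1) is used at most $N/\ell$ times.

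Let $U_1\supsetneq\dots\supsetneq U_n$ be the sets to which (R2) is applied, and let $U_{n+1}=\emptyset$. If $U_a\setminus U_{a+1}$ has $s$ variables, then it meets exactly $s$ constraints of $G[U_a]$. These $2s$ nodes span at least $2s$ edges of the factor graph, so they contain a cycle. Hence $s\geq\ell$, and $n\leq N/\ell$.

Let $j_1,\dots,j_\beta$ be the variables deleted by (R3), in order, and let $b^1,\dots,b^\beta$ be vectors that witness their heaviness. Select each index independently with probability $\theta/2$. Go through the selected indices in decreasing order, starting from $T=\emptyset$, and add $j_a$ to $T$ whenever the result is free. If $j_a$ is selected but not added, then $T\to j_a$ at that moment. The elements of $T$ were still present when $j_a$ was deleted, so $b^a(T)>\theta$.

The $b^a$-weight of the selected variables with index greater than $a$ has mean at most $\theta/2$. By Markov's inequality it exceeds $\theta$ with probability at most $1/2$, and it is independent of whether $a$ is selected. So each $j_a$ is added with probability at least $\theta/4$. Since always $|T|<r$, we get $\beta\leq4r/\theta=\eps N/4$.

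Let $S$ consist of $I$ and the variables deleted by (R1), (R2) and (R3). Then
\[
|S|\leq\frac{\eps N}4+\frac{2\eps N}5+\frac{\eps N}4<\tau(G).
\]
So $G[[N]\setminus S]$ has a non-empty core. By induction, (R0) never deletes a variable of that core. The process therefore stops at a non-empty set $U$ to which no rule applies. This gives (a) and (d). It gives (b) because cycles have length at least $\ell$, and (c) because $G[U]$ has a dimer covering.
\end{proof}

Fix this $U$, and let $d_j$ denote degrees in $G[U]$.

\begin{lemma}\label{lem:mass}
If $b\in\mathbb R_{\geq0}^U$ satisfies \eqref{eq:tri}, then $\sum_{j\in U}(d_j-2)b_j\geq\eps\,b(U)/19$.
\end{lemma}

\begin{proof}
Let $j$ be an edge of a tree $\mathcal T$ of the link graph. Apply \eqref{eq:tri} at one endpoint of $j$. For each variable of degree two that appears on the right, apply \eqref{eq:tri} at its other endpoint, and continue away from $j$. Each constraint of $\mathcal T$ is used at most once, so
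\[
b_j\leq\sum_{m\in\mathcal T}\ \sum_{i\in m,\ d_i\geq3}b_i .
\]
Summing over all edges of all trees gives $\sum_{d_j=2}b_j\leq\ell\sum_{d_i\geq3}d_ib_i$. Since $d\leq3(d-2)$ for $d\geq3$, we obtain $b(U)\leq(3\ell+1)\sum_j(d_j-2)b_j$. Finally $3\ell+1\leq19/\eps$.
\end{proof}

\subsection{A curve of small genus}

We use the following fact, proved in Appendix \ref{app:interp}.

\begin{lemma}\label{lem:interp}
Let $F'$ have characteristic zero. Let $w\in\overline{F'}^{\,n}$ be an isolated common zero of a family of polynomials over $F'$ that have degree at most $\Delta$ in each variable. Then $F'(w)$ is spanned over $F'$ by the monomials in $w$ of degree at most $n\Delta$ in each variable.
\end{lemma}

The point $z_U$ need not be an isolated zero of its short relations. We replace it by a solution that is.

Let $\cR$ be the set of all multilinear polynomials over $F$ that involve at most $kr$ of the variables $x_j$, $j\in U$, and vanish at $z$. It contains the constraints of $G[U]$ and all relations \eqref{eq:rel} within $U$. Let $W$ be an $F$-irreducible component of the zero set of $\cR$ in $\mathbb A^U_F$ that contains $z_U$. Let $w$ be the generic point of $W$, and put $L'=F(w)$.

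Every polynomial over $F$ that vanishes at $w$ vanishes at $z_U$. Hence $w$ is also a generic solution of $G[U]$. For the same reason, both parts of \eqref{eq:rel} hold with $w$ in place of $z$ whenever $T\cup\{j\}\subset U$.

Choose a maximal free set $T\subset U$. Then $T\to j$ for all $j\in U\setminus T$. So $w_j=p_j(w_T)/q_j(w_T)$ for the polynomials of \eqref{eq:rel}, and $L'=F(w_T)$. Choose $T_0\subset T$ such that $w_{T_0}$ is a transcendence basis of $L'/F$, and put $F'=F(w_{T_0})$. This field is purely transcendental over $\CC(B_U)$, and $L'/F'$ is finite.

\begin{lemma}\label{lem:span}
The field $L'$ is spanned over $F'$ by the monomials in $w_T$ of degree at most $\rho=kr^2$ in each variable.
\end{lemma}

\begin{proof}
In each polynomial of $\cR$, substitute $x_j=p_j(x_T)/q_j(x_T)$ for its variables $j\notin T$, and multiply by those $q_j$. This gives a family $\cR'$ of polynomials in $x_T$ of degree at most $kr$ in each variable. On the open set where no $q_j$ vanishes, projection to $x_T$ identifies the zeros of $\cR$ with those of $\cR'$, because $q_jx_j-p_j\in\cR$. So $w_T$ is the generic point of a component of the zero set of $\cR'$.

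Over $F'$, add the equations $x_i=w_i$ for $i\in T_0$. The resulting system defines the generic fiber of the projection of that zero set to $\mathbb A^{T_0}$. In this fiber $w_T$ is still the generic point of a component, and it is algebraic over $F'$. So it is an isolated zero. Apply Lemma \ref{lem:interp} with $n=|T|<r$ and $\Delta=kr$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:genus}]
Apply Lemma \ref{lem:curve} to $F'$, $L'$ and $w$. We obtain a curve $C$, a map $t:C\to\PP^1$ and a vector $b\neq0$. By \eqref{eq:adj} and Lemma \ref{lem:mass},
\begin{equation}\label{eq:lower}
2g(C)-2\geq\eps\,b(U)/19 .
\end{equation}

No $i\in T$ is heavy in $U$. Testing with the probability vector $b/b(U)$, we find $T_i\subset U$ with $T_i\to i$ and $b(T_i)\leq\theta\,b(U)$. Thus $w_i=\tilde p_i/\tilde q_i$, where $\tilde p_i$ and $\tilde q_i\neq0$ are multilinear expressions in $w_{T_i}$ with coefficients in $F$. Multiply the monomials of Lemma \ref{lem:span} by $\prod_{i\in T}\tilde q_i^{\,\rho}$. The products
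\[
\prod_{i\in T}\tilde p_i^{\,a_i}\,\tilde q_i^{\,\rho-a_i},\qquad0\leq a_i\leq\rho,
\]
still span $L'$ over $F'$. Expanding them, we see that $L'$ is spanned over $F'$ by the monomials $\prod_{j\in U}w_j^{n_j}$ with
\[
0\leq n_j\leq\nu_j:=\rho\cdot\#\{i\in T:\ j\in T_i\}.
\]
These monomials therefore span $\Omega(C)$ over $\Omega(t)$. They are global sections of the line bundle $\cL=\cO_C\bigl(\sum_j\nu_j(w_j)_\infty\bigr)$, where $(w_j)_\infty$ is the divisor of poles. Its degree is
\[
\deg\cL=\rho\sum_{i\in T}b(T_i)\leq kr^3\theta\,b(U)=\frac{16kr^4}{\eps N}\,b(U).
\]

The vector bundle $t_*\cL$ on $\PP^1$ is thus generically generated by global sections. So it is a sum of line bundles of non-negative degree, and $\chi(C,\cL)>0$. By Riemann--Roch,
\begin{equation}\label{eq:upper}
2g(C)-2<2\deg\cL\leq\frac{32kr^4}{\eps N}\,b(U).
\end{equation}
Comparing \eqref{eq:lower} and \eqref{eq:upper} gives $r^4>\eps^2N/(608k)$. This contradicts our assumption on $r$.
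\end{proof}

\section{Square systems and solutions of degree one}\label{sec:one}

The reduction in \cite{LMRV} sets the qubits outside a dimer covering to $|0\rangle$. For solutions of this special form the degree can be computed exactly. By Lemma \ref{lem:robust} and the next proposition, it is w.h.p.\ exponential in $N$ throughout the window, whichever covering is used. The count of solutions is known \cite{LLMSS,AGR}, and the lower bound uses a standard halving argument.

\begin{proposition}\label{prop:square}
Let $J$ be the set of variables used by some dimer covering of $G$, and let $p$ be the number of dimer coverings that use exactly $J$. Almost surely there are exactly $p$ solutions with $z_i=0$ for all $i\notin J$, and each has degree $p$. Moreover $2^{\tau(G)}\leq p\leq k^M$.
\end{proposition}

\begin{proof}
After the substitution, $f_m$ is a generic multilinear form in the variables $m\cap J$. The incidence variety of this square system is a vector bundle over $(\PP^1)^J$, so it is irreducible. Its degree over the space of coefficients is the intersection number $\prod_m\sum_{j\in m\cap J}h_j=p$. So its generic fiber is a single closed point of degree $p$. This holds over $\Qbar$ as well as over $\CC$, and it persists over the purely transcendental extension $K$. Clearly $p\leq k^M$.

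Start with the list of the $p$ coverings. While more than one remains, choose a constraint on which they do not all agree, record its rarest dimer among those that occur, and keep the coverings that contain it. At most $\log_2p$ dimers are recorded, and exactly one of the $p$ coverings, say $\mu$, contains them all.

Delete the variables of the recorded dimers, and suppose that a non-empty core remains. For each constraint $m$ of this core, the variable $\mu(m)$ lies in a second constraint $m'$ of the core. Iterating $m\mapsto m'$ leads to a cycle. Shifting $\mu$ along it gives another covering that uses $J$ and contains the recorded dimers. This is a contradiction, so $\tau(G)\leq\log_2p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graph}(a)]
By Lemma \ref{lem:basic} it suffices to show that $\delta(G)>1$ when $G$ is non-empty and equal to its core. If $M=N$, the last proof gives $\delta(G)=p\geq2^{\tau(G)}\geq2$.

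Let $M<N$ and suppose that $\delta(G)=1$. In Proposition \ref{prop:sym} we then have $L=F$ and $I=\emptyset$, so $z\in F^N$ is a generic solution of $G$. Apply Lemma \ref{lem:curve} with $L'=F'=F$. The curve is $\PP^1$, and \eqref{eq:adj} reads $-2\geq\sum_j(d_j-2)b_j$. This is impossible because all $d_j\geq2$.
\end{proof}

\section{Conclusion}

For $k\geq3$ the PRODSAT phase splits at $\alr(k)$ into two parts. In the first, some product solution lies in the field of the amplitudes. In the second, w.h.p.\ every product solution has superpolynomial degree over that field, however the free parameters are chosen. On a fixed graph with generic projectors, no procedure that uses only arithmetic operations can succeed where leaf removal fails.

We have not determined the order of growth of $\log D(H)$ in the window. Proposition \ref{prop:square} suggests that it is linear in $N$. The symmetry argument still gives a small set $I$ when $\log\delta(G)$ is a small multiple of $N$, so the exponent $1/4$ comes entirely from the genus argument. It is also open whether solutions by radicals exist all the way up to $\adc(k)$, and at which density the degree of a typical single qubit must become unbounded.

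\appendix

\section{Robustness of the core}\label{app:core}

We first show that an empty core is exponentially unlikely. We use the continuous-time description of leaf removal due to Janson and Luczak \cite{JL}.

\begin{lemma}\label{lem:exp}
If $k\geq3$ and $M/N\to\alpha>\alr(k)$, then the core of $G^k_{N,M}$ is empty with probability $e^{-\Omega(N)}$.
\end{lemma}

\begin{proof}
Place $kM$ half-edges on independent uniform variables, and partition them uniformly into $M$ groups of size $k$. With probability bounded away from zero no group repeats a variable, and conditionally on this we obtain $G^k_{N,M}$. So it suffices to work in this model.

Generate the partition as follows. Give the half-edges independent exponential lifetimes of rate one. In each round, kill a living half-edge that is the only living one on its variable. If there is none, kill any living half-edge. Then wait until $k-1$ more half-edges die naturally, and let these $k$ form a group. By lack of memory the partition is uniform and independent of the positions. If the core is empty, every killed half-edge is alone on its variable when it is killed.

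Choose $x>0$ with $p:=x/(k\alpha)<(1-e^{-x})^{k-1}$. Put $s=\log(1/p)$, and choose $u$ with
\[
p^{k/(k-1)}<u<p(1-e^{-x}).
\]
The time until at most $ukM$ half-edges are alive is a sum of independent exponential variables. Their rates are the integers in $(ukM,kM]$ that are not divisible by $k$. The mean of the sum tends to $\frac{k-1}k\log(1/u)<s$. By Chernoff's bound, at most $ukM$ half-edges are alive at time $s$, except with probability $e^{-\Omega(N)}$.

Call a half-edge \emph{protected} if its lifetime exceeds $s$ and it shares its variable with another half-edge whose lifetime exceeds $s$. The expected number of protected half-edges is $(p(1-e^{-x})+o(1))kM$. Changing the position and lifetime of one half-edge changes this number by at most $2$. By McDiarmid's inequality it exceeds $ukM$, except with probability $e^{-\Omega(N)}$.

If the core is empty, all protected half-edges are alive at time $s$, because the first of them to be killed would not have been alone. So an empty core requires one of the two exceptional events.
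\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:robust}]
Fix $\alpha'$ with $\alr(k)<\alpha'<\alpha$, and let $S$ be a fixed set of $\lfloor2\eps N\rfloor$ variables. Each constraint avoids $S$ with probability at least $1-2k\eps$. For all small $\eps$, at least $\alpha'N$ constraints avoid $S$, except with probability $e^{-\Omega(N)}$. Given their number, they are independent and uniform on the remaining $N'\geq N/2$ variables. Apply Lemma \ref{lem:exp} to the first $\lfloor\alpha'N'\rfloor$ of them.

It follows that deleting $S$ leaves an empty core with probability at most $e^{-c'N}$, where $c'>0$ does not depend on $\eps$. For small enough $\eps$ there are at most $e^{c'N/2}$ sets $S$, and a union bound finishes the proof.
\end{proof}

\section{Interpolation at an isolated zero}\label{app:interp}

Lemma \ref{lem:interp} follows from the duality given by the B\'ezoutian, due to Scheja and Storch \cite{SS}. We recall the argument. It rests on Wiebe's lemma \cite[\S2.3]{BH}: if $w'$ is an isolated zero of $n$ polynomials $g_a=\sum_b\beta_{ab}(x)(x_b-w'_b)$ in $n$ variables, then $\det\beta$ generates the socle of the local ring of $(g_1,\dots,g_n)$ at $w'$. In particular it is non-zero in that ring.

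\begin{proof}[Proof of Lemma \ref{lem:interp}]
The case $n=0$ is trivial. Since $F'$ is infinite, we can choose $F'$-linear combinations $g_1,\dots,g_n$ of the given polynomials for which $w$ is still an isolated zero. Let $\cA$ be the product of the local rings of $\overline{F'}[x]/(g_1,\dots,g_n)$ at the conjugates of $w$. It is a finite-dimensional quotient of $\overline{F'}[x]$, and it maps onto $F'(w)\otimes_{F'}\overline{F'}$. So it suffices to show that the stated monomials span $\cA$.

Taking divided differences in one variable at a time, write
\[
g_a(x)-g_a(y)=\sum_b\beta_{ab}(x,y)(x_b-y_b),
\]
where $\beta_{ab}$ has degree at most $\Delta$ in each $x_i$. Then $\Theta=\det\beta$ has degree at most $n\Delta$ in each $x_i$. By Cramer's rule $(x_b-y_b)\Theta=0$ in $\cA\otimes\cA$. Hence the map
\[
\cA^*\to\cA,\qquad\lambda\mapsto(\mathrm{id}\otimes\lambda)(\Theta)
\]
is $\cA$-linear. Every non-zero submodule of $\cA^*$ contains the evaluation at some conjugate $w'$. The image of this evaluation is $\Theta(x,w')$, which is non-zero by Wiebe's lemma. So the map is injective, and therefore onto. Its image lies in the span of the stated monomials.
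\end{proof}

\end{document}
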